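\documentclass{article}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sI}{\mathbb{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sharp oracle complexity exponents for stiff semilinear equations with a symmetric linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}

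\begin{document}
\maketitle

\begin{abstract}
We study the cost of solving $\dot u+Au=g(u)$ to accuracy $\eps$ at time one. Here $A$ is a symmetric matrix with spectrum in $[0,L]$, the initial value is bounded, and $g$ is bounded together with its first $r$ derivatives. The dimension is unrestricted, and only products with $A$ and evaluations of $g$ are counted. We show that the optimal deterministic cost is $\sqrt L\,\eps^{-1/(4r)}+\eps^{-1/r}$, up to constants and a factor $\sqrt{\log(1/\eps)}$. The usual count for a stiff scheme of order $r$ has $\sqrt L\,\eps^{-1/(2r)}$ in place of the first term. For randomized methods and $r\ge2$, the optimal cost is $\sqrt L\,\eps^{-1/(4r+1)}+\eps^{-2/(2r+1)}$, up to the same factors. The upper bounds combine an undamped primal-dual iteration with a Galerkin step whose quadrature is much finer than its time step. The lower bounds apply to all adaptive methods in this model and hold for gradient flows.
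\end{abstract}

\section{Introduction}
Stiff semilinear systems
\begin{equation}\label{eq:ode}
 \dot u+Au=g(u),\qquad u(0)=u_0\in\RR^d,\qquad 0\le t\le1,
\end{equation}
arise throughout scientific computing. In a discretized reaction-diffusion equation, $g$ is the reaction and $A$ is a symmetric diffusion matrix with $0\preceq A\preceq L\sI$, where $L$ grows as the grid is refined. Classical explicit schemes need about $L$ steps. Implicit schemes allow long steps, but each step is a large system of equations.

First-order optimization methods offer a way to solve these systems. Zuo, Osher and Li \cite{ZOL} introduced the primal-dual damping (PDD) algorithm, and proposed to study such algorithms for implicit time updates of partial differential equations. This was carried out for reaction-diffusion equations in \cite{LLOL,LZOL}. Behind this program lies a basic question. Over all time discretizations and all solvers, how many first-order operations does it take to compute $u(1)$?

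There is a natural guess. If $g$ has $r$ derivatives, a deterministic method needs about $N=\eps^{-1/r}$ evaluations of $g$, even when $A=0$ \cite{Kac84}. An accelerated solver uses about $\sqrt{L/N}$ products with $A$ for a stiff step of length $1/N$. Hence $N$ steps cost $\sqrt{LN}$ products. Chebyshev methods \cite{HS,Abd} and Krylov exponential integrators \cite{HL,HO} lead to the same count, up to logarithms.

In this paper, we show that the guess is wrong. In the stiff regime the right count is $\sqrt L\,N^{1/4}$, up to a factor $\sqrt{\log N}$. Our algorithm takes only $O(\sqrt N)$ time steps. On each step it approximately solves
\begin{equation}\label{eq:galerkin}
 \dot U+AU=\Pi\,g(U),
\end{equation}
where $\Pi$ is the $L^2$ projection onto polynomials in time of degree at most $r$. The projection is computed from $O(\sqrt N)$ samples of $g$. The stiff operator acts on only $O(1)$ vectors per step, however many samples are taken.

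We distinguish three operations. An \emph{evaluation} returns $g(x)$. A \emph{product} returns $Av$. A \emph{solve} returns the whole orbit $t\mapsto e^{-tA}v$, which determines $Av$ and every resolvent $(\sI+\tau A)^{-1}v$.

\begin{theorem}\label{thm:main}
Fix an integer $r\ge1$ and $M\ge1$. Consider \eqref{eq:ode} in arbitrary dimension, with $A$ symmetric, $0\preceq A\preceq L\sI$, $|u_0|\le M$, and $g\in\mathcal C^r$ with $\|D^kg\|\le M$ for $0\le k\le r$. For deterministic methods put $(\alpha,\beta)=(r,2r)$. For randomized methods assume $r\ge2$, measure the error in expectation, and put $(\alpha,\beta)=(r+\frac12,2r+\frac12)$. There are $c,C,\eps_0>0$, depending only on $r$ and $M$, such that the following hold for $L\ge1$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] One can compute $u(1)$ with error at most $\eps$ from at most $C\eps^{-1/\alpha}$ evaluations and $C\eps^{-1/\beta}$ solves. The solves can be replaced by at most
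\[
 C\sqrt{L\log(1/\eps)}\;\eps^{-1/(2\beta)}+C\eps^{-1/\beta}\log(1/\eps)
\]
products.
\item[(b)] Every method with error at most $\eps$ on this class needs $c\,\eps^{-1/\alpha}$ evaluations, even if $A$ is given. Suppose also that $L\ge\eps^{-1/\beta}$. Then, even if $g$ is given, a method that accesses $A$ through solves needs $c\,\eps^{-1/\beta}$ of them, and a method that accesses $A$ through products needs $c\sqrt L\,\eps^{-1/(2\beta)}$ of them. These bounds remain true if $g$ is required to be a gradient.
\end{enumerate}
In particular, for every $L\ge1$, the optimal total number of products and evaluations is
\[
 \sqrt L\,\eps^{-1/(2\beta)}+\eps^{-1/\alpha},
\]
up to constants and a factor $\sqrt{\log(1/\eps)}$.
\end{theorem}

The last assertion follows from (a) and (b) because $\beta>\alpha$. One consequence concerns the deterministic nonstiff cost $N=\eps^{-1/r}$. Stiffness does not change its order as long as $L\le N^{3/2}/\log N$, and it must do so once $L/N^{3/2}\to\infty$. The usual count places this threshold at $L\approx N$.

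For nonstiff equations, the exponents $r$ and $r+\frac12$ are known from Kacewicz \cite{Kac84,Kac06} and Heinrich and Milla \cite{HM}. So the bounds on evaluations alone are not new. The new part of Theorem \ref{thm:main} is the exponent $\beta$, from above and from below, together with the fact that both counts are attained by one method. We know of no earlier matching bounds in stiffness and accuracy for this class. Recent work that uses stabilized optimization iterations inside implicit schemes includes \cite{AVZ}. The idea of counting two oracles separately also underlies gradient sliding \cite{Lan}.

The ingredients of the algorithm have a long history. Steps of the form \eqref{eq:galerkin}, with more quadrature nodes than basis polynomials, appear in Hamiltonian boundary value methods \cite{BIT} and exponential Fourier collocation \cite{WWMF}. Doubling the order by duality is the mechanism of Galerkin superconvergence \cite{Sloan,EJT,PG}, and graded meshes are standard for parabolic layers \cite{SS}. We prove that the doubling holds uniformly in $L$ with only $r$ derivatives of $g$, and that its order cannot be improved.

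Our work is also related to lower bounds for matrix-vector algorithms. A single linear system is treated in \cite{BHSW,DEM,Shamir}. We need a bound for many systems with the same matrix. Its proof uses the conditioning property of Wishart matrices exploited by Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}; see \cite{Wu} for a rectangular version.

Section \ref{sec:alg} derives the algorithms. Section \ref{sec:upper} proves part (a) of Theorem \ref{thm:main}, and Section \ref{sec:lower} proves part (b). Section \ref{sec:disc} discusses what remains open. The matrix lemma is proved in the appendix.

\section{Primal-dual algorithms for semilinear equations}\label{sec:alg}
In this section, we first recall the PDD iteration and show how it produces the orbit of a vector. We then fix the problem class and construct the deterministic and randomized time steps.

\subsection{Review of primal-dual damping}
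Without preconditioners, the PDD iteration of \cite{ZOL} for a function $f$ reads
\begin{equation}\label{eq:pdd}
 p^{k+1}=\frac{p^k+\sigma\nabla f(x^k)}{1+\sigma\mu},\qquad
 x^{k+1}=x^k-\tau\big(p^{k+1}+\omega(p^{k+1}-p^k)\big).
\end{equation}
The parameters $\mu$ and $\omega$ supply the damping. When both vanish, the iterates oscillate and are of no direct use for minimization. Their averages, however, approximate the heat flow at all short times at once. This is the classical Chebyshev approximation of the exponential; see \cite{SV}.

\begin{proposition}\label{prop:orbit}
Run \eqref{eq:pdd} with $f(x)=\frac12\la Ax,x\ra$, $\mu=\omega=0$, $\sigma=1$, $\tau=2/L$, $x^0=v$ and $p^0=-Av/2$. Let $h>0$, $0<\delta<1$ and $k\ge2\sqrt{Lh\log(2/\delta)}+2\log(2/\delta)$. There are weights $w_j(t)$, independent of $A$ and $v$, such that
\[
 \Big|e^{-tA}v-\sum_{j=0}^kw_j(t)x^j\Big|\le\delta|v|\qquad(0\le t\le h).
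\]
\end{proposition}
\begin{proof}
The recurrence gives $x^j=T_j(\sI-A/L)v$, where $T_j$ is the Chebyshev polynomial. So $|x^j|\le|v|$. Let $X$ be the position at time $Lt$ of a simple random walk that jumps at rate one. Since $\EE\cos(X\vartheta)=e^{-Lt(1-\cos\vartheta)}$, we have $e^{-tA}v=\EE\,x^{|X|}$. Take $w_j(t)=\PP(|X|=j)$. For $0<s\le1$,
\[
 \PP(|X|>k)\le2e^{Lt(\cosh s-1)-sk}\le2e^{Lhs^2-sk}.
\]
The choice $s=\min\{1,k/(2Lh)\}$ makes this at most $\delta$.
\end{proof}

\subsection{The problem class}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norms of linear and multilinear maps.

\begin{assumption}\label{ass}
The matrix $A$ is symmetric with $0\preceq A\preceq L\sI$, and $|u_0|\le M$. The map $g:\RR^d\to\RR^d$ is $\mathcal C^r$, with $\|D^kg(x)\|\le M$ for all $x$ and $0\le k\le r$.
\end{assumption}

A method knows $d,r,M,L$ and $u_0$. It makes adaptive oracle calls, up to a fixed number of each kind, and may do arbitrary computation between them. Its error is the supremum over the class of the distance from its output to $u(1)$. For a randomized method we take the expected distance. Unless stated otherwise, the constants $c,C>0$ depend only on $r$ and $M$.

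\begin{example}
Discretize $\partial_tu=\Delta u+R(u)$ by finite differences on a torus, with $R$ and $R'$ bounded and continuous. In the discrete $L^2$ norm, Assumption \ref{ass} holds with $r=1$ and with $M$ independent of the grid, provided that the initial value is bounded. For $r\ge2$, pointwise reactions do not in general satisfy the assumption uniformly in the grid.
\end{example}

\subsection{A Galerkin step with fine quadrature}
Let $m,n$ be positive integers and $\gamma=2r+1$. The time mesh is graded toward both ends:
\[
 t_i=\tfrac12(i/m)^\gamma,\qquad t_{2m-i}=1-t_i\qquad(0\le i\le m).
\]
If $I$ is the $i$-th mesh interval counted from the nearer end, put $\eta_I=1/i$. Then
\begin{equation}\label{eq:mesh}
 \eta_I\ge1/m,\qquad |I|\,\eta_I^k\le Cm^{-k-1}\quad(0\le k\le2r).
\end{equation}
Except for the first and last intervals, we also have
\begin{equation}\label{eq:mesh2}
 |I|\le C\eta_I\operatorname{dist}(I,\{0,1\}).
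\end{equation}

Let $J=[a,b]$ be a subinterval of $I$ with the same right endpoint. Divide $J$ into cells $J_1,\dots,J_n$ at the points $a+|J|(j/n)^\gamma$. Let $\cJ$ be piecewise polynomial interpolation at $r+1$ equally spaced points of each cell. Let $\Pi$ be the $L^2(J)$ projection onto polynomials of degree at most $r$. Both operators reproduce these polynomials, and both have norm at most $C$ in the supremum norm.

\begin{algorithm}[h]
\caption{The step $\Psi_a$ from time $a$ to time $b$}\label{alg:step}
\begin{algorithmic}
\Require A starting value $x$. Write $U[q](t)=e^{-(t-a)A}x+\int_a^te^{-(t-s)A}q(s)\,ds$.
\State $q^0=0$;
\For{$k=0,\dots,2r-1$}
\State $q^{k+1}=\Pi\cJ\,g(U[q^k])$;
\EndFor
\State $q=q^{2r}$; \quad $U=U[q]$; \quad $\Psi_a(x)=U(b)$.
\end{algorithmic}
\end{algorithm}

The function $U[q]$ is determined by the orbits of $x$ and of the $r+1$ coefficients of $q$. So one step uses $O(1)$ solves and $O(n)$ evaluations. The map $\Psi_a$ is $(1+C|I|)$-Lipschitz, because each $q^k$ is a $C$-Lipschitz function of $x$. We call
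\[
 \rho=g(U)-q
\]
the \emph{defect} of the step.

The \emph{deterministic method} takes $n=m$, $x_0=u_0$ and $x_{i+1}=\Psi_{t_i}(x_i)$. It returns $x_{2m}$.

\subsection{A randomized correction}
The randomized method estimates the effect of the defect and adds it at the end of the step. After running Algorithm \ref{alg:step} on a whole mesh interval $I=[a,b]$, define
\[
 \mathsf T_\theta(v)=|I|\Big(\Psi_\theta\big(U(\theta)+v/|I|\big)-\Psi_\theta\big(U(\theta)\big)\Big),\qquad a\le\theta<b.
\]
This finite difference carries an impulse $v$ from time $\theta$ to time $b$. Let $s_0,\dots,s_r$ be the points that divide $I$ into $r+2$ equal parts, and let $\ell_0,\dots,\ell_r$ be their Lagrange polynomials. Draw $\theta$ uniformly from $I$ and $\theta_j$ uniformly from each cell $J_j$ of $I$, all independently. Put
\begin{align*}
 v&=|I|\,\rho(\theta),\\
 v_k&=\int_I\ell_k\,\cJ\rho\,dt+\sum_{j=1}^n|J_j|\,\ell_k(\theta_j)\,(\rho-\cJ\rho)(\theta_j),\\
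 Z&=\mathsf T_\theta(v)+\sum_{k=0}^r\mathsf T_{s_k}\big(v_k-\ell_k(\theta)v\big).
\end{align*}
The impulse $v$ samples the defect. The terms $-\ell_k(\theta)v$ cancel its first $r+1$ moments in time. They are replaced by the more accurate estimates $v_k$, which satisfy $\EE v_k=\int_I\ell_k\rho\,dt$.

The \emph{randomized method} takes $n=\lceil m^{2r/(2r+1)}\rceil$, $x_0=u_0$ and $x_{i+1}=\Psi_{t_i}(x_i)+Z$. It also uses $O(1)$ solves and $O(n)$ evaluations per interval.

\section{Convergence analysis}\label{sec:upper}
In this section, we prove Theorem \ref{thm:main}(a) under Assumption \ref{ass}. The defect has size $\eta_I^r$ and is nearly orthogonal to polynomials. The linearized flow that carries it to time one is within $\eta_I^r$ of a polynomial. The final error is governed by the product of these two quantities. Throughout, $m$ is larger than a constant that depends on $r$ and $M$.

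\subsection{Continuous time estimates}
For an interval $J$, put
\[
 \|y\|_{k,J}=\sum_{j=0}^k|J|^{j-1/2}\|y^{(j)}\|_{L^2(J)}.
\]
The one-dimensional Sobolev inequality gives
\begin{equation}\label{eq:sob}
 |J|^j\sup_J|y^{(j)}|\le C\|y\|_{k,J}\qquad(j<k).
\end{equation}

\begin{lemma}\label{lem:gain}
Let $\dot y+Ay=F$ on an interval $J$ with $|J|\le1$, where $F\in\mathcal C^k$ and $k\le r$. If $J'$ is the right half of $J$, then
$\|y\|_{k+1,J'}\le C(\|y\|_{k,J}+\|F\|_{k,J})$.
\end{lemma}
\begin{proof}
Take a smooth $\chi$ that vanishes near the left endpoint, equals one on $J'$, and has $|\chi^{(j)}|\le C|J|^{-j}$ for $j\le r+1$. The function $w=(\chi y)^{(k)}$ starts from zero and solves $\dot w+Aw=(\chi F+\dot\chi y)^{(k)}$. Multiply by $\dot w$ and integrate. Since $A\succeq0$, we get $\|\dot w\|_{L^2}\le\|(\chi F+\dot\chi y)^{(k)}\|_{L^2}$. The Leibniz rule finishes the proof.
\end{proof}

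\begin{lemma}\label{lem:u}
The solution of \eqref{eq:ode} satisfies $|u^{(k)}(t)|\le Ct^{-k}$ for $0\le k\le r$.
\end{lemma}
\begin{proof}
Let $K_k=[t-2^{-k}t,t]$. Since $|u|\le2M$, we have $\|u\|_{0,K_0}\le C$. Suppose that $\|u\|_{k,K_k}\le C$ with $k\le r$. In the derivatives of $g(u)$ up to order $k$, the factor $u^{(k)}$ occurs only linearly, and the lower derivatives are bounded by \eqref{eq:sob}. So $\|g(u)\|_{k,K_k}\le C$. Lemma \ref{lem:gain} gives $\|u\|_{k+1,K_{k+1}}\le C$. After $r+1$ steps, apply \eqref{eq:sob}.
\end{proof}

By the chain rule, $F=g(u)$ satisfies $|F^{(k)}(t)|\le Ct^{-k}$ for $k\le r$. Likewise, $G=Dg(u)$ satisfies the hypothesis of the next lemma.

\begin{lemma}\label{lem:Phi}
Let $G$ be a $\mathcal C^{r-1}$ matrix function on $[0,1]$ with $\|G^{(k)}(t)\|\le Ct^{-k}$ for $0\le k\le r-1$. Define $\Phi$ by
\begin{equation}\label{eq:Phi}
 \dot\Phi=\Phi(A-G),\qquad\Phi(1)=\sI.
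\end{equation}
Then $\|\Phi\|\le C$. On each mesh interval $I$, the interpolant $\bar\Phi=\sum_k\Phi(s_k)\ell_k$ satisfies $\|\Phi-\bar\Phi\|\le C\eta_I^r$.
\end{lemma}
\begin{proof}
For a unit vector $\xi$, the function $\phi=\Phi^T\xi$ solves $-\dot\phi+A\phi=G^T\phi$. Gronwall's inequality, backward in time, gives $|\phi|\le C$. Let $d(t)=\min\{t,1-t\}$. The induction in Lemma \ref{lem:u}, in reversed time on the intervals $[t,t+2^{-k}d(t)]$, gives
\begin{equation}\label{eq:phider}
 |\phi^{(k)}(t)|\le Cd(t)^{-k}\qquad(k\le r-1).
\end{equation}
Interpolation is bounded and reproduces polynomials. So it suffices to approximate $\phi$ on $I=[a,b]$ within $C\eta_I^r$ by a polynomial of degree at most $r$.

Put $h=|I|$ and $d_I=\operatorname{dist}(I,\{0,1\})$. If $h>d_I/2$, then either $I$ is an end interval or \eqref{eq:mesh2} applies. In both cases $\eta_I\ge c$, and the zero polynomial suffices. Otherwise let $b'=b+d_I/2$, $\psi=\phi^{(r-1)}$ and $\Gamma=(G^T\phi)^{(r-1)}$. By \eqref{eq:phider}, both $\psi$ and $\Gamma$ are bounded by $Cd_I^{1-r}$ on $[a,b']$. For $t\in I$,
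\[
 \psi(t)=\int_t^{b+h}e^{-(s-t)A}\Gamma(s)\,ds
 +\Big(e^{-(b'-t)A}\psi(b')+\int_{b+h}^{b'}e^{-(s-t)A}\Gamma(s)\,ds\Big).
\]
The first term is at most $Chd_I^{1-r}$. Since $\|A^2e^{-sA}\|\le s^{-2}$, the bracket has second derivative at most $Cd_I^{1-r}(d_I^{-2}+h^{-1})$. Hence $\psi$ is within $Chd_I^{-r}$ of an affine function on $I$. Integrating $r-1$ times shows that $\phi$ is within $C(h/d_I)^r\le C\eta_I^r$ of a polynomial of degree at most $r$.
\end{proof}

\subsection{Discrete time estimates}
\begin{lemma}\label{lem:step}
Run Algorithm \ref{alg:step} on $J=[a,b]\subset I$. Put $\eta=\eta_I$ and $e=u-U$.
\begin{enumerate}
\item[(a)] We have $\sup_J|e|\le(1+C|I|)|e(a)|+C|I|\eta^r$ and $\sup_J|\rho|\le C(|e(a)|+\eta^r)$.
\item[(b)] Suppose that $|e(a)|\le C_0\eta^r$, and let $\Phi$ be as in Lemma \ref{lem:Phi}. Then, with constants that also depend on $C_0$,
\begin{align}
 |J_j|\sup_{J_j}|\rho-\cJ\rho|&\le C|I|\eta^rn^{-r-1}\qquad(1\le j\le n),\label{eq:cell}\\
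 \Big|\int_J\Phi\rho\,dt\Big|&\le C|I|\eta^r(\eta^r+n^{-r}).\label{eq:weak}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The map $q\mapsto\Pi\cJ g(U[q])$ is bounded by $C$ and is $C|I|$-Lipschitz in the supremum norm. The polynomial $\Pi\cJ\rho$ is the increment that one more iteration would produce. Thus
\begin{equation}\label{eq:picard}
 \sup_J|\Pi\cJ\rho|\le Cm^{-2r}\le C\eta^{2r}.
\end{equation}
There is a polynomial $p$ of degree less than $r$ such that
\begin{equation}\label{eq:taylor}
 |(F-p)^{(k)}(t)|\le C\eta^r(t-a)^{-k}\qquad(k\le r,\ a<t\le b).
\end{equation}
If $I$ is the first interval, take $p=0$. Otherwise $|I|\le C\eta a$, and we take the Taylor polynomial of $F$ at $a$. The identity
\[
 q-p=\Pi\cJ(g(U)-F)+\Pi\cJ(F-p)-\Pi\cJ\rho
\]
now shows that $q-p$, and hence $F-q$ and $\rho$, are bounded by $C(\sup_J|e|+\eta^r)$. Since $\dot e+Ae=F-q$, we have $\sup_J|e|\le|e(a)|+|I|\sup_J|F-q|$. This proves (a).

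(b) Under the hypothesis, $e$, $\rho$ and $q-p$ are bounded by $C\eta^r$. Markov's inequality for polynomials gives $|(q-p)^{(k)}|\le C\eta^r|J|^{-k}$. So \eqref{eq:taylor} also holds with $q$ in place of $p$. Apply Lemma \ref{lem:gain} to $e$ a total of $r+1$ times, starting from the interval $[(a+t)/2,t]$. With \eqref{eq:sob}, this gives
\[
 |e^{(k)}(t)|\le C\eta^r(t-a)^{-k}\qquad(k\le r).
\]
Also $t-a\le C\eta t$ on $J$, so Lemma \ref{lem:u} gives $|u^{(k)}(t)|\le C\eta^k(t-a)^{-k}$. The function $U=u-e$ satisfies the same bound. By the chain rule,
\[
 |\rho^{(r)}(t)|\le|(g(U))^{(r)}(t)|+|(q-p)^{(r)}(t)|\le C\eta^r(t-a)^{-r}.
\]
For $j\ge2$ and $t\in J_j$, we have $|J_j|\le C(t-a)/j$. Therefore $|\rho-\cJ\rho|\le C\eta^rj^{-r}$ on $J_j$. For $j=1$, this follows from the bound on $\rho$ itself. Since $|J_j|\le C|I|j^{2r}n^{-2r-1}$, we obtain \eqref{eq:cell}.

Finally, $\bar\Phi$ is a polynomial of degree at most $r$, so
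\[
 \int_J\Phi\rho=\int_J(\Phi-\bar\Phi)\rho+\int_J\bar\Phi\,(\rho-\cJ\rho)+\int_J\bar\Phi\,\Pi\cJ\rho.
\]
The three terms are bounded by Lemma \ref{lem:Phi}, \eqref{eq:cell} and \eqref{eq:picard}, respectively. This proves \eqref{eq:weak}.
\end{proof}

\begin{theorem}\label{thm:error}
Under Assumption \ref{ass}, the deterministic method satisfies $|x_{2m}-u(1)|\le Cm^{-2r}$. If $r\ge2$, the randomized method satisfies $\EE|x_{2m}-u(1)|\le Cm^{-2r-1/2}$.
\end{theorem}
\begin{proof}
\emph{A first bound.} Put $e_i=u(t_i)-x_i$. Since $|\mathsf T_\theta(v)|\le C|v|$, we have $|Z|\le C|I|\sup_I|\rho|$. For both methods, Lemma \ref{lem:step}(a) therefore gives
\[
 |e_{i+1}|\le(1+C|I|)|e_i|+C|I|\eta_I^r.
\]
By \eqref{eq:mesh}, $|e_i|\le Cm^{-r}\le C\eta_I^r$ for every outcome of the random choices. It follows that every call of Algorithm \ref{alg:step}, including the calls inside $Z$, starts within $C\eta_I^r$ of $u$. So Lemma \ref{lem:step}(b) applies to all of them.

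\emph{The error identity.} For $r\ge2$, let $G=Dg(u)$. For $r=1$, where only the deterministic method is considered, let $G=\int_0^1Dg(U+se)\,ds$ along the computed continuous trajectory. In both cases Lemma \ref{lem:Phi} applies. During any call,
\[
 \dot e+Ae=Ge+\rho+R,\qquad |R|\le C|e|^2\le C\eta_I^{2r},
\]
and $R=0$ if $r=1$. By \eqref{eq:Phi},
\begin{equation}\label{eq:identity}
 \Phi(b)e(b)-\Phi(a)e(a)=\int_a^b\Phi(\rho+R)\,dt .
\end{equation}
By \eqref{eq:weak}, the right side is at most $C|I|\,\Theta_I$, where $\Theta_I=\eta_I^r(\eta_I^r+n^{-r})$.

\emph{The deterministic method.} Here $n=m$, so $|I|\Theta_I\le Cm^{-2r-1}$. Summing \eqref{eq:identity} over the $2m$ intervals proves the first claim.

\emph{The randomized method.} Subtract the identities \eqref{eq:identity} for the two calls that define a term $\mathsf T_s(w)$ of $Z$. This gives
\[
 |\Phi(b)\mathsf T_s(w)-\Phi(s)w|\le C|I|^2\Theta_I .
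\]
Hence $|\Phi(b)Z-Y|\le C|I|^2\Theta_I$, where
\[
 Y=(\Phi-\bar\Phi)(\theta)\,v+\sum_{k=0}^r\Phi(s_k)v_k .
\]
The function $\Phi$ is not random. Given the earlier steps, $Y$ has mean $\int_I\Phi\rho$. By Lemma \ref{lem:Phi}, \eqref{eq:cell} and independence, its conditional variance is at most
\[
 C|I|^2\eta_I^{2r}\big(\eta_I^{2r}+n^{-2r-1}\big)\le Cm^{-4r-2}.
\]
Since $e_{i+1}=e(b)-Z$, summing \eqref{eq:identity} gives
\begin{equation}\label{eq:three}
 e_{2m}=\sum_I\Big(\int_I\Phi\rho-Y\Big)+\sum_I\big(Y-\Phi(b)Z\big)+\int_0^1\Phi R .
\end{equation}
The first sum consists of martingale differences, so its second moment is at most $Cm^{-4r-1}$. Since $n^r\ge m^{r-1/2}$, the second sum is at most
\[
 C\big(m^{-2r-1}+m^{-r-1}n^{-r}\big)\le Cm^{-2r-1/2}.
\]

For the last term we need a better bound at intermediate times. Repeat the derivation of \eqref{eq:three} on $[0,t_i]$, with $\Phi$ normalized by $\Phi(t_i)=\sI$, and use only that $\Phi$ is bounded. Then $\Theta_I$ is replaced by $\eta_I^r$, the mean of $Y$ is still $\int_I\Phi\rho$, and $|Y|\le C|I|\eta_I^r$. The three terms have second moments at most $Cm^{-2r-1}$, $Cm^{-2r-2}$ and $Cm^{-4r}$. Thus $\EE|e_i|^2\le Cm^{-2r-1}$. By Lemma \ref{lem:step}(a) and \eqref{eq:mesh}, the same bound holds for $\EE|e(t)|^2$ at every $t$. So $\EE\int_0^1|R|\le Cm^{-2r-1}$, which completes the proof.
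\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $m=\lceil C\eps^{-1/\beta}\rceil$, so that the error in Theorem \ref{thm:error} is at most $\eps/2$. The method uses $O(m)$ solves and $O(mn)=O(\eps^{-1/\alpha})$ evaluations.

Now replace each solve on $I$ by Proposition \ref{prop:orbit}, with $h=|I|$ and $\delta=m^{-2r-2}$, and keep the same random choices. The map $x_i\mapsto x_{i+1}$ is built from boundedly many operations, each $C$-Lipschitz in the supremum norm. So the replacement changes its value by at most $C\delta(1+|x_i|)$. The exact map is $(1+C|I|)$-Lipschitz, since $Z$ is a $C|I|$-Lipschitz function of $x_i$. By Gronwall's inequality, the output changes by at most $Cm\delta$, which is below $\eps/2$ for small $\eps_0$. By the Cauchy--Schwarz inequality, the number of products is at most
\[
 C\sum_I\big(\sqrt{L|I|\log m}+\log m\big)\le C\big(\sqrt{Lm\log m}+m\log m\big).\qedhere
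\]
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, we prove Theorem \ref{thm:main}(b). We construct a gradient flow that solves $m$ linear systems in $m$ consecutive time windows and records the results. The next lemma shows that a method cannot save work by treating these systems together. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:matrix}
There is an absolute constant $c_*>0$ with the following property. Let $m\ge10$ and $0<\lambda\le c_*L$. Consider algorithms that access a symmetric matrix $H$ with $\lambda\sI\preceq H\preceq L\sI$ either through at most $c_*m$ solves, or through at most $c_*m\sqrt{L/\lambda}$ products. In each case there is a dimension $D\ge m$ such that, with $B$ the first $m$ columns of the identity:
\begin{enumerate}
\item[(a)] every deterministic estimate of $\tr(B^TH^{-1}B)$ has error at least $c_*m/\lambda$ for some $H$;
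\item[(b)] every randomized estimate of $H^{-1}B$ has expected Frobenius error at least $c_*\sqrt m/\lambda$ for some $H$.
\end{enumerate}
\end{lemma}

\subsection{A gradient flow that records linear solves}
Fix a nonzero smooth $\chi:\RR\to[0,1]$ supported in $(0,1)$, and put $\chi_j(s)=\chi(4ms-j+1)$ for $1\le j\le m$. These functions have disjoint supports in $(0,1/4)$. Fix a smooth function $\varpi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Given vectors $b_j$ and linear maps $Q_j$ of norm at most one, define for $u=(s,y,z)$
\begin{equation}\label{eq:V}
 V(u)=\frac s2+\kappa\,\varpi\big(m^2(|y|^2+|z|^2)\big)\sum_{j=1}^m\chi_j(s)\Big(m^{-r}\la b_j,y\ra+m^{1-r}\la Q_jy,z\ra\Big).
\end{equation}
We take $g=\nabla V$, $u_0=0$ and $A=0\oplus H\oplus0$. The scalar $s$ is a clock, $y$ is the stiff variable, and $z$ stores the results.

The second term of \eqref{eq:V} has the form $\kappa m^{-r-1}\tilde V(mu)$. The derivatives of $\tilde V$ are bounded independently of $m$ and of the dimension. Fix $\kappa=\kappa(r)\in(0,1)$ so small that the derivatives of this term of orders $1,\dots,r+1$ have norm at most $1/4$. Then $g$ satisfies Assumption \ref{ass} with $M=1$. Also $1/4\le\dot s\le3/4$, so the clock crosses every window by time one.

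\begin{lemma}\label{lem:encode}
Let $K\ge4$, $\lambda=Km$ and $H\succeq\lambda\sI$. Then
\[
 z(1)=c_0m^{-2r}\sum_{j=1}^mQ_j(H^{-1}b_j+\zeta_j),\qquad|\zeta_j|\le\frac C{K\lambda},
\]
where $c_0=\frac12\kappa^2\int\chi^2$ and $C$ depends only on $r$.
\end{lemma}
\begin{proof}
As long as $|y|^2+|z|^2\le m^{-2}$, the equations for $y$ and $z$ are
\[
 \dot y+Hy=\kappa\sum_j\chi_j(s)\big(m^{-r}b_j+m^{1-r}Q_j^Tz\big),\qquad
 \dot z=\kappa m^{1-r}\sum_j\chi_j(s)Q_jy .
\]
They give $|y|\le2m^{-r}/\lambda$ and $|z|\le2m^{1-2r}/\lambda$. Both bounds are at most $1/(2m)$, so the trajectory stays in this region on $[0,1]$. The equation for $s$ then gives $|\dot s-\frac12|\le Cm^{1-r}|y|\le C/K$.

Let $w=y-\kappa m^{-r}\sum_j\chi_j(s)H^{-1}b_j$. Then $w(0)=0$ and
\[
 \dot w+Hw=\kappa m^{1-r}\sum_j\chi_j(s)Q_j^Tz-\kappa m^{-r}\dot s\sum_j\chi_j'(s)H^{-1}b_j .
\]
The right side is at most $Cm^{1-r}/\lambda$, so $|w|\le Cm^{-r}/(K\lambda)$. Each window lasts at most $1/m$, and
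\[
 \int_0^1\chi_j(s(t))^2\,dt=\frac{1+O(1/K)}{2m}\int\chi^2 .
\]
Substitute the expression for $y$ in terms of $w$ into the equation for $z$, and integrate.
\end{proof}

\subsection{Products and solves}
Take the $b_j$ to be the columns of $B$ in Lemma \ref{lem:matrix}. The potential $V$ does not depend on $H$, so it may be given to the method. One oracle call for $A$ amounts to one for $H$. Fix $K\ge4$ so large that $|\zeta_j|\le c_*/(2\lambda)$ in Lemma \ref{lem:encode}. Suppose that $m\ge10$ and $Km\le c_*L$, and that a method has error at most $\eps$ within one of the budgets of Lemma \ref{lem:matrix}.

If the method is deterministic, let $z$ be a scalar and $Q_j=b_j^T$. Dividing its output for $z(1)$ by $c_0m^{-2r}$ gives an estimate of $\tr(B^TH^{-1}B)$. By Lemma \ref{lem:matrix}(a),
\[
 \frac{\eps m^{2r}}{c_0}+\frac{c_*m}{2\lambda}\ge\frac{c_*m}\lambda,\qquad\text{so}\qquad\eps\ge cm^{-2r}.
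\]
If the method is randomized, let $z\in(\RR^D)^m$ and let $Q_j$ be the inclusion of the $j$-th block. The output now gives an estimate of $H^{-1}B$. By Lemma \ref{lem:matrix}(b),
\[
 \frac{\eps m^{2r}}{c_0}+\frac{c_*\sqrt m}{2\lambda}\ge\frac{c_*\sqrt m}\lambda,\qquad\text{so}\qquad\eps\ge cm^{-2r-1/2}.
\]
In both cases $\eps\ge cm^{-\beta}$.

Choose $m=\lfloor c'\eps^{-1/\beta}\rfloor$ with $c'$ small enough to contradict this inequality. Since $L\ge\eps^{-1/\beta}$, we may also ensure $Km\le c_*L$. For small $\eps_0$, we have $m\ge10$. The method must therefore use more than $c_*m$ solves, or more than $c_*\sqrt{Lm/K}$ products, according to its oracle. These are the bounds in Theorem \ref{thm:main}(b).

\subsection{Evaluations}
For completeness, we give the classical argument in gradient form. In \eqref{eq:V}, take $H=0$ and $Q_j=0$, and replace $b_j$ by $\sigma_jb_j$ with $\sigma_j\in\{-1,0,1\}$. Then $|y|\le\kappa m^{-r}$, so the cutoff equals one along the trajectory. Hence
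\[
 y(1)=\sum_j\sigma_ja_jb_j,\qquad a_j=\kappa m^{-r}\int_0^1\chi_j(s(t))\,dt\ge cm^{-r-1}.
\]
An evaluation of $g$ depends on at most one $\sigma_j$. Suppose that a method makes at most $m/2$ evaluations.

For a deterministic method, take all $b_j$ equal to one unit vector, and run it with every $\sigma_j=0$. Setting the unseen $\sigma_j$ to one leaves the output unchanged and moves $y(1)$ by at least $cm^{-r}$.

For a randomized method, take orthonormal $b_j$ and independent uniform signs $\sigma_j$. Let $\nu$ count the coordinates in which the output fails to have the sign $\sigma_j$. At least $m/2$ signs are unseen, so $\EE\nu\ge m/4$. The expected error is at least $cm^{-r-1}\EE\sqrt\nu\ge cm^{-r-1}\EE\nu/\sqrt m$, which is of order $m^{-r-1/2}$.

In both cases $\eps\ge cm^{-\alpha}$. Taking $m=\lfloor c'\eps^{-1/\alpha}\rfloor$ completes the proof of Theorem \ref{thm:main}. \qed

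\section{Discussion}\label{sec:disc}
This paper determines the optimal exponents in the cost of stiff semilinear equations under Assumption \ref{ass}. For deterministic methods with $L\ge\eps^{-1/(2r)}$, the reaction needs about $N=\eps^{-1/r}$ evaluations. The linear part needs only about $\sqrt N$ solves, or $\sqrt L\,N^{1/4}$ products up to logarithms. In this model, a scheme that makes a stiff solve for every few evaluations of the reaction makes polynomially too many solves. This holds whichever solver or preconditioner it uses.

Two gaps remain. The bounds on the total number of products and evaluations differ by $\sqrt{\log(1/\eps)}$. Also, the proof of the randomized lower bounds works for $r=1$, but our randomized upper bound needs $r\ge2$.

The model has limits as well. We count oracle calls, not arithmetic or storage, and we have not tested the algorithms numerically. The hard matrices are unstructured and high-dimensional, so the lower bounds do not apply to a fixed, known Laplacian. A version of the upper bound in the maximum norm would cover pointwise reactions with $r\ge2$ uniformly in the grid. Nonsymmetric linear parts and nonlinear diffusions are further directions.

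\begin{thebibliography}{99}\small
\bibitem{Abd} A. Abdulle. Fourth order Chebyshev methods with recurrence relation. \emph{SIAM J. Sci. Comput.} 23, 2002.
\bibitem{AVZ} I. Almuslimani, G. Vilmart, K. Zygalakis. Explicit stabilized implementation of singly diagonally implicit Runge-Kutta methods. arXiv:2607.07497, 2026.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020. arXiv:1911.02212.
\bibitem{BIT} L. Brugnano, F. Iavernaro, D. Trigiante. Hamiltonian boundary value methods. \emph{J. Numer. Anal. Ind. Appl. Math.} 5, 2010.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{EJT} K. Eriksson, C. Johnson, V. Thom\'ee. Time discretization of parabolic problems by the discontinuous Galerkin method. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 19, 1985.
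\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{HM} S. Heinrich, B. Milla. The randomized complexity of initial value problems. \emph{J. Complexity} 24, 2008.
\bibitem{HL} M. Hochbruck, C. Lubich. On Krylov subspace approximations to the matrix exponential operator. \emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{HO} M. Hochbruck, A. Ostermann. Exponential integrators. \emph{Acta Numer.} 19, 2010.
\bibitem{HS} P. J. van der Houwen, B. P. Sommeijer. On the internal stability of explicit, $m$-stage Runge-Kutta methods for large $m$-values. \emph{Z. Angew. Math. Mech.} 60, 1980.
\bibitem{Kac84} B. Kacewicz. How to increase the order to get minimal-error algorithms for systems of ODE. \emph{Numer. Math.} 45, 1984.
\bibitem{Kac06} B. Kacewicz. Almost optimal solution of initial-value problems by randomized and quantum algorithms. \emph{J. Complexity} 22, 2006.
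\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.} 159, 2016.
\bibitem{LLOL} S. Liu, S. Liu, S. Osher, W. Li. A first-order computational algorithm for reaction-diffusion type equations via primal-dual hybrid gradient method. \emph{J. Comput. Phys.}, 2024.
\bibitem{LZOL} S. Liu, X. Zuo, S. Osher, W. Li. Numerical analysis of a first-order computational algorithm for reaction-diffusion equations via the primal-dual hybrid gradient method. arXiv:2401.14602, 2024.
\bibitem{Muir} R. J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{PG} N. A. Pierce, M. B. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. \emph{SIAM Rev.} 42, 2000.
\bibitem{vR} D. von Rosen. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15, 1988.
\bibitem{SV} S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.} 9, 2014.
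\bibitem{SS} D. Sch\"otzau, C. Schwab. Time discretization of parabolic problems by the $hp$-version of the discontinuous Galerkin finite element method. \emph{SIAM J. Numer. Anal.} 38, 2000.
\bibitem{Shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{Sloan} I. H. Sloan. Improvement by iteration for compact operator equations. \emph{Math. Comp.} 30, 1976.
\bibitem{WWMF} B. Wang, X. Wu, F. Meng, Y. Fang. Exponential Fourier collocation methods for solving first-order differential equations. \emph{J. Comput. Math.} 35, 2017.
\bibitem{Wu} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
\bibitem{ZOL} X. Zuo, S. Osher, W. Li. Primal-dual damping algorithms for optimization. arXiv:2304.14574, 2023.
\end{thebibliography}

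\begin{appendices}
\section{Proof of the matrix lemma}\label{app}
We prove Lemma \ref{lem:matrix}. All constants in this appendix are absolute. For part (b), it suffices to fix the random choices of the algorithm and bound its average error over a random matrix.

\subsection{Solves}
Take $D=2m$ and allow at most $m/4$ solves. The matrices below have spectrum in $\{\lambda,2\lambda\}$.

For (a), answer as if $H=\lambda\sI$. Let $P$ be the projection onto the orthogonal complement of the queries. The matrix $\lambda(\sI+P)$ gives the same answers. The two traces differ by $\|PB\|_F^2/(2\lambda)\ge3m/(8\lambda)$.

For (b), let $H=\lambda(\sI+S)$, where $S$ is a uniformly random orthogonal projection of rank $m$. A solve at $v$ is equivalent to learning $Sv$. Let $\mathcal V$ be the span of the vectors $v$ and $Sv$ seen so far. We may assume that each new query is a unit vector orthogonal to $\mathcal V$. Almost surely it adds one dimension from each eigenspace of $S$ to $\mathcal V$. By rotational invariance and induction, the restriction of $S$ to $\mathcal V^\perp$ is conditionally a uniformly random projection of half rank. Replacing it by the complementary projection preserves its conditional law. If $P$ projects onto $\mathcal V^\perp$, this replacement changes $H^{-1}B$ by $\|PB\|_F/(2\lambda)\ge\sqrt{m/2}/(2\lambda)$ in Frobenius norm. The expected error is at least half of this.

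\subsection{Facts about Wishart matrices}
Let $\mathcal W_p$ be the law of $XX^T$, where $X$ is a $p\times(p+m)$ standard Gaussian matrix, $p\ge2$ and $m\ge10$. We use the following facts about $W\sim\mathcal W_p$.
\begin{enumerate}
\item[(W1)] For a fixed unit vector $v$, the variable $v^TWv$ is $\chi^2_{p+m}$. The Schur complement $W-Wvv^TW/(v^TWv)$ has law $\mathcal W_{p-1}$ on $v^\perp$ and is independent of $Wv$ \cite[Section 3.2]{Muir}.
\item[(W2)] $\EE W^{-1}=\frac1{m-1}\sI$ and $\EE W^{-2}=\frac{p+m-1}{m(m-1)(m-3)}\sI$ \cite{vR}.
\item[(W3)] $\EE\|W\|\le C(p+m)$, and $\PP\big(\|W^{-1}\|\ge t\,\mathrm e^2(p+m)/(m+1)^2\big)\le t^{-m/2}$ for $t\ge1$ \cite[Section 10]{HMT}.
\end{enumerate}
From now on $W\sim\mathcal W_D$ with $D\ge2m$. By (W1), $(B^TW^{-1}B)^{-1}\sim\mathcal W_m$. So (W3) gives
\begin{equation}\label{eq:moments}
 \EE\|W^{-1}\|^4\le C(D/m^2)^4,\qquad\EE\|B^TW^{-1}B\|^4\le Cm^{-4}.
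\end{equation}

\subsection{Adaptive products with a Wishart matrix}
Consider $N\le D/2$ adaptive products with $W$. After orthogonalizing and padding, we may assume that the queries $v_1,\dots,v_N$ are orthonormal. Let $V_j=(v_1,\dots,v_j)$ and $P_j=\sI-V_jV_j^T$. Let $\mathcal F_j$ be generated by the first $j$ answers. Define $K_0=0$ and
\[
 K_j=V_j(V_j^TWV_j)^{-1}V_j^T,\qquad W_j=W-WK_jW,\qquad R_j=(\sI-WK_j)B .
\]
The matrices $K_j$ and $R_j$ are $\mathcal F_j$-measurable, and $P_jR_j=R_j$. Given $\mathcal F_j$, observing $Wv_{j+1}$ is equivalent to observing $W_jv_{j+1}$. So (W1) and induction show that $W_j$ has conditional law $\mathcal W_{D-j}$ on the range of $P_j$. Write $W_j^\dagger$ for its inverse on that space. Block inversion gives $W^{-1}=K_j+(\sI-K_jW)W_j^\dagger(\sI-WK_j)$, and therefore
\begin{equation}\label{eq:block}
 B^TW^{-1}B=B^TK_jB+R_j^TW_j^\dagger R_j,\qquad P_jW^{-1}B=W_j^\dagger R_j .
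\end{equation}

The key point is that the residuals of the $m$ systems cannot concentrate in one direction. Indeed, (W2) and \eqref{eq:block} give
\[
 R_j^TR_j=(m-1)\,\EE[R_j^TW_j^\dagger R_j\mid\mathcal F_j]\preceq(m-1)\,\EE[B^TW^{-1}B\mid\mathcal F_j].
\]
Hence $\EE\|R_j\|^2\le C$ by \eqref{eq:moments}. Gram--Schmidt orthogonalization in the inner product of $W$ gives
\[
 \tr\big(B^T(K_{j+1}-K_j)B\big)=\frac{|R_j^Tv_{j+1}|^2}{v_{j+1}^TW_jv_{j+1}} .
\]
Given $\mathcal F_j$, the numerator is fixed and the denominator is $\chi^2_{D+m-j}$. So this increment has expectation at most $C/D$.

Fix $c_1\in(0,1/2]$ so small that $N\le c_1D$ implies $\EE\tr(B^TK_NB)\le1/4$, and assume $N\le c_1D$. Taking expected traces in \eqref{eq:block} gives
\begin{equation}\label{eq:residual}
 \EE\|R_N\|_F^2=m-(m-1)\,\EE\tr(B^TK_NB)\ge3m/4 .
\end{equation}

The matrix $W'=W+DP_N$ gives the same answers as $W$. It has the same $K_N$ and $R_N$, and its Schur complement is $W_N+DP_N$. Define the nonnegative variables
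\[
 \Delta_1=\tr\big(B^T(W^{-1}-W'^{-1})B\big),\qquad\Delta_2=\frac{m^2}D\|P_NW^{-1}B\|_F^2 .
\]
By \eqref{eq:block}, \eqref{eq:residual} and (W2),
\[
 \EE\Delta_1\ge\frac{3m}4\Big(\frac1{m-1}-\frac1D\Big)\ge\frac38,\qquad
 \EE\Delta_2\ge\frac{m^2}D\cdot\frac{3m}4\cdot\frac{D}{2m^3}=\frac38 .
\]
Moreover, $\Delta_1\le m\|B^TW^{-1}B\|$ and $\Delta_2\le(m^3/D)\|W^{-1}\|\,\|B^TW^{-1}B\|$. So both have second moments at most $C$, by \eqref{eq:moments}. The Paley--Zygmund inequality gives $\PP(\Delta_i\ge3/16)\ge2c_2$ for $i=1,2$, with an absolute $c_2>0$.

By Markov's inequality, we can choose $C_1$ so that the event
\[
 \mathcal E=\big\{\|W\|\le C_1D,\ \ \|W^{-1}\|\le C_1D/m^2,\ \ \|B^TW^{-1}B\|\le C_1/m\big\}
\]
has probability at least $1-c_2$. Thus
\begin{equation}\label{eq:good}
 \PP\big(\mathcal E\cap\{\Delta_i\ge3/16\}\big)\ge c_2\qquad(i=1,2).
\end{equation}

\subsection{Rescaling}
Let $\Lambda$ be diagonal, with its first $m$ entries equal to $\sqrt{m/D}$ and the others equal to one. Put
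\[
 \vartheta=4C_1\lambda D/m^2,\qquad H=\vartheta\Lambda W\Lambda,\qquad H'=\vartheta\Lambda W'\Lambda .
\]
On $\mathcal E$,
\[
 \|W^{-1/2}\Lambda^{-1}\|\le\|W^{-1/2}\|+\sqrt{D/m}\,\|W^{-1/2}B\|\le2\sqrt{C_1D}/m .
\]
Hence $\lambda\sI\preceq H\preceq H'\preceq4C_1(C_1+1)\lambda(D/m)^2\,\sI$ on $\mathcal E$. Take $D=\lfloor c_3m\sqrt{L/\lambda}\rfloor$, with $c_3$ so small that the upper bound is at most $L\sI$.

A product with $H$ requires one product with $W$. If $c_*$ is small, then the products of the algorithm, together with $m$ further ones, number at most $c_1D$; in particular $D\ge2m$. For transcripts that do not arise from admissible matrices, we continue the algorithm arbitrarily within its budget.

For (a), use \eqref{eq:good} to choose $W\in\mathcal E$ with $\Delta_1\ge3/16$. The algorithm has the same output for $H$ and $H'$, while
\[
 \tr\big(B^T(H^{-1}-H'^{-1})B\big)=\frac D{m\vartheta}\Delta_1\ge\frac{cm}\lambda .
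\]

For (b), let $\hat Y$ be the output, and append the $m$ columns of $\Lambda\hat Y$ to the queries made to $W$. Then $P_N\Lambda\hat Y=0$. Since $\Lambda H^{-1}B=\vartheta^{-1}\sqrt{D/m}\,W^{-1}B$,
\[
 \|H^{-1}B-\hat Y\|_F\ge\|P_N\Lambda H^{-1}B\|_F=\frac{\sqrt{m\Delta_2}}{4C_1\lambda}.
\]
By \eqref{eq:good}, the average error conditional on $\mathcal E$ is at least $c\sqrt m/\lambda$. Decreasing $c_*$ if necessary proves the lemma. \qed
\end{appendices}

\end{document}
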